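\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\bar{\boldsymbol\rho}}

\title{\LARGE\bf On the optimal rates of exponential stabilization\\ of two-qubit and multi-qubit systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast Hamiltonian feedback can stabilize a Bell state of two qubits whose two parities are monitored with efficiencies $\eta_k\in(0,1]$ and strengths $M_k$. Let $\Gamma=\eta_1M_1+\eta_2M_2$. For positive definite initial states, we find the best exponential rate of every moment of the Bures distance to the target, over all adapted Hamiltonian controls. The best rate of the mean infidelity is $\frac{16}{9}\Gamma$, and the best almost sure rate of the Bures distance is $\frac83\Gamma$. One sampled feedback, using three local control Hamiltonians, achieves all these rates from every initial state. A smooth time-varying feedback with two control Hamiltonians achieves the almost sure rate. Exact attainment uses control amplitudes that grow with time, as slowly as desired, and bounded controls come arbitrarily close. The results extend to GHZ and other stabilizer states of $n$ qubits, with control Hamiltonians that need not be local.
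\end{abstract}

\section{Introduction}
A natural way to prepare an entangled state is to monitor commuting observables that characterize it, and to correct the system by feedback. The speed of this procedure matters in two senses. The almost sure rate describes a typical run. The rate of the mean infidelity describes the state delivered on average at a given time, and it is governed by rare, slow trajectories.

Asymptotic stabilization of Bell states was obtained in~\cite{MvH,YTH}. Liang, Amini and Mason~\cite{LAM} then treated the two channels $\sqrt{M_1}\,\sigma_z\otimes\sigma_z$ and $\sqrt{M_2}\,\sigma_x\otimes\sigma_x$. With one control Hamiltonian and a continuous feedback, they proved that the sample Lyapunov exponent is at most $-\min_k\eta_kM_k$. Their method was refined and extended to GHZ states in~\cite{LAMghz}. As the review~\cite{review} explains, in this approach the feedback is of higher order near the target, so that the rate comes from the measurements alone. For these two channels, uncontrolled state reduction has sample exponent $-4\min_k\eta_kM_k$. Exponential stabilization in mean was proved in~\cite{CSR}, for a nondegenerate observable and a control driven by noise, with a rate that is not explicit.

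In this paper we determine the optimal rates. For two qubits, set $\Gamma=\eta_1M_1+\eta_2M_2$. If the initial state is positive definite, no adapted Hamiltonian control gives a sample exponent below $-\frac83\Gamma$, or an exponent below $-\frac{16}{9}\Gamma$ for the mean infidelity (Theorem~\ref{THM:LOWER}). We obtain such a bound for every moment of the Bures distance, and we show that a single sampled feedback attains all of them (Theorem~\ref{THM:SORT}). It needs three control Hamiltonians. The sample exponent $-\frac83\Gamma\le-\frac{16}{3}\min_k\eta_kM_k$ is also attained by a smooth feedback, with the Hamiltonian of~\cite{LAM} and one additional local field (Theorem~\ref{THM:CONT}). Both designs use pulses whose widths tend to zero, arbitrarily slowly. Pulses of fixed small width give bounded controls and rates as close to the optimum as required. Some enlargement of the setting of~\cite{LAM} is necessary, since a Lipschitz feedback vanishing at the target cannot go below $-2\Gamma$ (Proposition~\ref{PROP:NEC}). We prove the three theorems for any number $n\ge2$ of qubits.

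The idea of accelerating a measurement by sorting the populations is due to Combes, Wiseman and Jacobs~\cite{CWJ}, and for two qubits our ordering is theirs. For perfect detection and instantaneous permutations, they bounded the speed-up of the expected log-infidelity, and they left the mean infidelity to simulations. Open-loop permutations were studied in~\cite{CDW} and their speed-up was computed in~\cite{Tilloy}. Thus the gain in the typical rate from ideal permutations is not new. Control-independent bounds on impurity moments, and on the mean of a root of $\det\rho_t$, appear in~\cite{Liu1,Liu2}. Our bounds based on the determinant are of the same kind. Exterior powers were used for quantum trajectories in~\cite{BFPP}. Finally, the constant $\frac{16}{9}=2\cdot\frac89$ has a classical ancestor in the work of Berlekamp and Zigangirov~\cite{Ber,Zig}. For a very noisy binary symmetric channel with feedback, the error exponent for three or more messages is $\frac89$ of that for two. Berlekamp's use of three messages suggested our use of the third exterior power. What we add is the exact value of all moment exponents, with lower bounds that hold for arbitrary Hamiltonian controls and efficiencies, and with matching feedback laws made of pulses of positive duration.

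Section~\ref{SEC:SYS} describes the model, and Section~\ref{SEC:PRE} collects the stochastic tools. The limits on the rates are proved in Section~\ref{SEC:LOW}. Sections~\ref{SEC:SORT} and~\ref{SEC:CONT} are devoted to the sampled feedback and to the continuous feedback.

\textit{Notations:} We write $\mathds 1$ for the identity matrix, $A^*$ for the adjoint of $A$, and $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices. For $x,y\in\mathbb R_+^N$, the entrywise product is $xy$, and $x^\downarrow_0\ge\dots\ge x^\downarrow_{N-1}$ are the ordered entries of $x$. We set $0^0=1$. The letters $c,C$ denote positive constants that may change from line to line.

\section{System description}\label{SEC:SYS}
Let $n\ge2$ and $N=2^n$. Let $S_1,\dots,S_n$ be commuting Hermitian matrices of size $N$ with $S_k^2=\mathds 1$, whose joint eigenspaces are one-dimensional. The model of~\cite{LAM} corresponds to $n=2$ and $\{S_1,S_2\}=\{\sigma_z\otimes\sigma_z,\sigma_x\otimes\sigma_x\}$, and the joint eigenvectors are then the Bell vectors. In general one may take $n$ generators of the stabilizer group of a GHZ state, or of any stabilizer state. The density matrix $\rho_t\in\mathcal S:=\{\rho\ge0\,|\,\Tr\rho=1\}$ obeys
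\begin{equation}\label{SME}
d\rho_t=-i\Big[H_0+\sum_{j=1}^m u_j(t)H_j,\rho_t\Big]dt+\sum_{k=1}^nM_kF_k(\rho_t)dt+\sum_{k=1}^n\sqrt{\gamma_k}\,G_k(\rho_t)dW_k(t),
\end{equation}
where
\[
F_k(\rho)=S_k\rho S_k-\rho,\qquad G_k(\rho)=S_k\rho+\rho S_k-2\ell_k\rho,\qquad \ell_k=\Tr(S_k\rho).
\]
Here $M_k>0$ and $\gamma_k=\eta_kM_k$ with $\eta_k\in(0,1]$. The process $W$ is a standard Wiener process for a filtration $(\mathcal F_t)$. The $H_j$ are Hermitian, and $H_0$ commutes with every $S_k$. We number the channels so that $\gamma_1\ge\dots\ge\gamma_n$, and we put $\Gamma=\sum_k\gamma_k$.

A control $u$ is \emph{admissible} if it is progressively measurable, almost surely locally integrable, and \eqref{SME} has a continuous adapted solution in $\mathcal S$. The feedback laws constructed below are admissible by the standard existence and uniqueness theory~\cite{MvH,BG}.

The target is $\br=\xi_0\xi_0^*$, where $\xi_0$ is a joint unit eigenvector. After changing the signs of some pairs $(S_k,W_k)$, we may assume $S_k\xi_0=\xi_0$ for all $k$. We label the joint eigenbasis $\xi_0,\dots,\xi_{N-1}$ so that the sign vectors $s^a$, defined by $S_k\xi_a=s^a_k\xi_a$, satisfy
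\begin{equation}\label{LABEL}
s^{2j+1}=-s^{2j}\ \ (j\ge0),\qquad \sum_k\gamma_ks_k^{2j}\le0\ \ (j\ge1),\qquad s^{N-2}=(-1,\dots,-1,1).
\end{equation}
For $n=2$ the order is $(1,1),(-1,-1),(-1,1),(1,-1)$. The \emph{populations} are $x_a(\rho)=\xi_a^*\rho\,\xi_a$, and the \emph{infidelity} is $\Delta(\rho)=1-x_0(\rho)$.

The optimal rates are expressed as follows. For $p>0$, let
\[
\hat p=\min\Big\{p,\frac43\Big\},\qquad \beta(p)=\max\Big\{\frac13,\,1-\frac{Np}{2(N-1)}\Big\},
\]
\begin{equation}\label{LAMBDA}
\Lambda(p)=\begin{cases}
\min\big\{2\Gamma(1-\beta(p)^2),\ 2\gamma_1\hat p(2-\hat p)+\frac12\gamma_2\hat p(4-\hat p)\big\},& n=2,\\[2pt]
2\Gamma(1-\beta(p)^2),& n\ge3.
\end{cases}
\end{equation}
Then
\[
\Lambda(p)=\frac{16}{9}\Gamma\quad\text{for }p\ge\frac43,\qquad \Lambda_*:=\lim_{p\to0}\frac{\Lambda(p)}{p}=\frac{2N}{N-1}\Gamma.
\]
For two qubits, $\Lambda_*=\frac83\Gamma$ and $\Lambda(1)=\min\{\frac{16}{9}\Gamma,\,2\gamma_1+\frac32\gamma_2\}$.

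\section{Preliminary stochastic tools}\label{SEC:PRE}
\paragraph{Stochastic stability}
The Bures distance to the target is $d_B(\rho)=(2-2\sqrt{x_0(\rho)})^{1/2}$. It satisfies $\Delta\le d_B^2\le2\Delta$.

\begin{definition}
The \emph{sample Lyapunov exponent} of a solution is $\limsup_{t\to\infty}\frac1t\log d_B(\rho_t)$. Its \emph{$p$-th moment exponent} is $\limsup_{t\to\infty}\frac1t\log\E\,d_B(\rho_t)^p$. The target is \emph{locally stable in probability} if, for each $r>0$, $\mathbb P(\sup_td_B(\rho_t)\ge r)\to0$ as $\rho_0\to\br$. It is \emph{exponentially stable in mean} if $\E\,d_B(\rho_t)\le Cd_B(\rho_0)e^{-ct}$ for all $\rho_0$ and $t$.
\end{definition}
The case $p=2$ gives the exponent of the mean infidelity.

\paragraph{Evolution without control}
If $u=0$, then $dx_a=2x_a\sum_k\sqrt{\gamma_k}(s_k^a-\ell_k)dW_k$. Fix $h>0$, and set $Y_k=W_k(h)+2\sqrt{\gamma_k}\int_0^h\ell_k\,dt$ and
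\[
Z_a=\exp\Big(2\sum_k\sqrt{\gamma_k}\,s_k^aY_k-2\Gamma h\Big),\qquad \bar Z=\max_aZ_a.
\]
By It\^o's formula, initial populations $x$ become $xZ/\sum_bx_bZ_b$ at time $h$. By Girsanov's theorem, $Y$ has density $\sum_bx_bZ_b$ with respect to the Gaussian law $\mathcal N(0,h\mathds 1)$. Let $\E_0$ denote expectation under this Gaussian law. For any continuous $V$ on $\mathbb R^N_+$ that is homogeneous of degree one, we get
\begin{equation}\label{FREE}
\E\,V(x(\rho_h))=\E_0V(xZ)=:\widehat V(x).
\end{equation}
Moreover $\E_0\bar Z\le N$, and for every probability vector $w$,
\begin{equation}\label{RATE}
\E_0\prod_aZ_a^{w_a}=e^{-hR(w)},\qquad R(w)=2\sum_k\gamma_k(1-b_k^2),\qquad b_k=\sum_aw_as^a_k.
\end{equation}

\paragraph{Exterior powers}
For $2\le j\le N$, let $e_j(\rho)=\Tr(\wedge^j\rho)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $\rho$. The largest eigenvalue is at least $x_0$, so the others are at most $\Delta$. Hence
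\begin{equation}\label{EJ}
e_j(\rho)\le C\Delta(\rho)^{j-1}.
\end{equation}
For Hermitian $A$, put $A^{[j]}=\frac{d}{dy}\wedge^je^{yA}\big|_{y=0}$. Its eigenvalues are the sums of $j$ eigenvalues of $A$ with distinct indices. For $\rho>0$ and a fixed $j$, write $\langle B\rangle=\Tr(B\wedge^j\!\rho)/e_j(\rho)$ and
\[
\mu_k=\langle S_k^{[j]}\rangle,\qquad \nu_k=\langle (S_k^{[j]})^2\rangle,\qquad \psi_k=j-\nu_k+\mu_k^2-2\mu_k\ell_k+j\ell_k^2.
\]
These quantities are bounded, and $\mu_k^2\le\nu_k$.

\begin{lemma}\label{LEM:EXT}
Let $\rho_0>0$ and let $u$ be admissible. Then almost surely $\rho_t>0$ for all $t$, and
\begin{equation}\label{DET}
\liminf_{t\to\infty}\frac1t\log\det\rho_t\ge-4N\Gamma.
\end{equation}
The process $\log e_j(\rho_t)$ has drift at least $-2\sum_k\gamma_k\psi_k$ and diffusion coefficients $2\sqrt{\gamma_k}(\mu_k-j\ell_k)$. Consequently, for $r>0$, the process $e_j(\rho_t)^r$ has bounded diffusion coefficients and drift at least
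\[
-2e_j^r\sum_k\gamma_k\phi_k,\qquad \phi_k:=r\psi_k-r^2(\mu_k-j\ell_k)^2.
\]
\end{lemma}
\begin{proof}
We first work up to the time at which $\det\rho_t$ vanishes. The function $f=\log e_j$ is unitarily invariant, so the Hamiltonians do not contribute. Fix $\rho>0$ and a channel, drop the index $k$, and put $T=S-\ell\mathds 1$. Then $G=T\rho+\rho T$ and $F=T\rho T-\frac12(T^2\rho+\rho T^2)$. We differentiate the identity
\[
f(e^{yT}\rho e^{yT})=\log\Tr\big(e^{2yT^{[j]}}\wedge^j\!\rho\big)
\]
once and twice at $y=0$. This gives $Df[G]=2(\mu-j\ell)$ and
\[
D^2f[G,G]+2Df[F]+2Df[T^2\rho+\rho T^2]=4(\nu-\mu^2).
\]
The first derivative with $T^2$ in place of $T$ gives $Df[T^2\rho+\rho T^2]=2(j-2\ell\mu+j\ell^2)$. Thus $Df[F]+\frac12D^2f[G,G]=-2\psi$, and the channel contributes $-2\gamma\psi+(M-\gamma)Df[F]$ to the drift. In an eigenbasis of $\rho$, with eigenvalues $\lambda_a$,
\[
De_j[F]=\sum_{a<b}|S_{ab}|^2(\lambda_a-\lambda_b)^2\,e_{j-2}\big((\lambda_c)_{c\ne a,b}\big)\ge0,
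\]
where $e_0=1$. Since $M\ge\gamma$, the drift bound follows. The assertion on $e_j^r$ follows by It\^o's formula.

For $j=N$ we have $\mu_k=\nu_k=0$, because $\Tr S_k=0$. Hence $\psi_k\le2N$, and $\log\det\rho_t$ is at least $\log\det\rho_0-4N\Gamma t$ plus a stochastic integral with bounded integrand. Such an integral is finite at finite times and is $o(t)$ almost surely. So $\det\rho_t$ never vanishes, and \eqref{DET} holds.
\end{proof}

\section{Limits on the rate of convergence}\label{SEC:LOW}
In this section, the number of control Hamiltonians and their form are arbitrary.

\subsection{Arbitrary controls}
\begin{lemma}\label{LEM:MOM}
Let $\rho_0>0$, let $u$ be admissible and let $0<q\le\frac23$. There is $c>0$ such that, for all $t\ge0$:
\begin{enumerate}
\item[(a)] $\E\,e_N(\rho_t)^{q/(N-1)}\ge c\exp\big(-2\Gamma\big[1-(1-\frac{Nq}{N-1})^2\big]t\big)$;
\item[(b)] $\E\,e_3(\rho_t)^{1/3}\ge c\exp(-\frac{16}{9}\Gamma t)$;
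\item[(c)] if $n=2$, then $\E\,e_3(\rho_t)^{q/2}\ge c\exp\big(-[8q(1-q)\gamma_1+2q(2-q)\gamma_2]t\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $2\sum_k\gamma_k\phi_k\le\lambda$ for all $\rho>0$, then $e^{\lambda t}e_j(\rho_t)^r$ is a submartingale by Lemma~\ref{LEM:EXT}. It is therefore enough to bound the $\phi_k$.

(a) Take $j=N$ and $r=q/(N-1)$, and put $b=Nr\le1$. Then $\phi_k=b+b(1-b)\ell_k^2\le1-(1-b)^2$.

(b) Take $j=3$ and $r=\frac13$. The terms containing $\ell_k$ cancel, and
\[
\phi_k=1-\tfrac13\nu_k+\tfrac29\mu_k^2\le1-\tfrac19\nu_k.
\]
The eigenvalues of $S_k^{[3]}$ are odd integers. Hence $\nu_k\ge1$ and $\phi_k\le\frac89$.

(c) Take $N=4$, $j=3$ and $r=q/2\le\frac13$. Now $\nu_k=1$. Since $e_3(\rho)=\det\rho\,\Tr\rho^{-1}$, we have $\mu_k=-\Tr(S_k\sigma)$, where $\sigma=\rho^{-1}/\Tr\rho^{-1}$. Also
\[
\phi_k=2r+r\mu_k^2+(1-3r)\ell_k^2-\big(r\mu_k+(1-3r)\ell_k\big)^2.
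\]
The quadratic part is nonnegative by the Cauchy--Schwarz inequality. So $\phi_k$ is a convex function of the pair $(x(\rho),x(\sigma))$.

For each eigenvalue $\lambda$ of $\rho$ we have $\Tr\rho^{-1}\ge\lambda^{-1}+(1-\lambda)^{-1}$, which gives $\rho+\sigma\le\mathds 1$. Thus $x(\rho)$, $x(\sigma)$ and two copies of $\frac12x(\mathds 1-\rho-\sigma)$ are the rows of a doubly stochastic matrix. By Birkhoff's theorem, it suffices to bound $\sum_k\gamma_k\phi_k$ when $\ell_k=s_k^a$ and $\mu_k=-s_k^b$ with $a\ne b$. In that case $\phi_k=1-(1-2q)^2$ if $s_k^a=s_k^b$, and $\phi_k=1-(1-q)^2$ otherwise. The second value is the smaller one, and it occurs for at least one $k$. Since $\gamma_1\ge\gamma_2$, we obtain (c).
\end{proof}

These estimates settle the moments of order $p\le\frac43$. For higher moments, we show that a controller which keeps the state near the target with very high probability has little effect on $e_2$. For $q\in[\frac23,1]$, set
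\[
\chi(q)=\limsup_{t\to\infty}\Big(-\frac1t\log\E\,e_2(\rho_t)^q\Big).
\]

\begin{lemma}\label{LEM:BOOT}
Let $\rho_0>0$ and let $u$ be admissible. Suppose that $\E\,d_B(\rho_t)^p\le Ce^{-\lambda t}$ for some $p>0$ and $\lambda>\frac{16}{9}\Gamma$. If $q\in[\frac23,1]$ and $\chi(q)<\lambda$, then $\chi(q)\le8q(1-q)\Gamma$.
\end{lemma}
\begin{proof}
Take $j=2$ and $r=q$. The eigenvalues of $S_k^{[2]}$ lie in $\{-2,0,2\}$, so $|\mu_k|\le2$ and $\nu_k\ge2|\mu_k|$. If $\ell_k$ is replaced by $1$, then $\phi_k$ becomes
\[
q(1-q)(2-\mu_k)^2+q(2\mu_k-\nu_k).
\]
For $\mu_k\ge0$ this is at most $4q(1-q)$. For $\mu_k<0$ it is at most $4q(1-q)+q|\mu_k|(6(1-q)-4)$, which is again at most $4q(1-q)$. Since $0\le1-\ell_k\le2\Delta$, it follows that
\[
2\sum_k\gamma_k\phi_k\le8q(1-q)\Gamma+C\Delta.
\]
Note that $8q(1-q)\Gamma\le\frac{16}{9}\Gamma<\lambda$, and choose $\lambda'\in(8q(1-q)\Gamma,\lambda)$. The drift of $e_2^q$ is at least $-\lambda'e_2^q$ in a neighborhood of $\br$, and it is bounded below elsewhere. Hence it is at least $-\lambda'e_2^q-Cd_B^p$ everywhere. For $t\ge s$, this gives
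\[
e^{\lambda't}\,\E\,e_2(\rho_t)^q\ge e^{\lambda's}\big(\E\,e_2(\rho_s)^q-Ce^{-\lambda s}\big),
\]
with $C$ independent of $s$ and $t$. As $\chi(q)<\lambda$, the right-hand side is positive for some $s$. Therefore $\chi(q)\le\lambda'$, and we let $\lambda'$ decrease to $8q(1-q)\Gamma$.
\end{proof}

\begin{theorem}[Limits on the rates]\label{THM:LOWER}
Consider system~\eqref{SME} with $\rho_0>0$ and any admissible control. Then:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}\frac1t\log d_B(\rho_t)\ge-\Lambda_*$ almost surely;
\item[(ii)] for $0<p\le\frac43$, there is $c>0$ such that $\E\,d_B(\rho_t)^p\ge ce^{-\Lambda(p)t}$ for all $t\geq0$;
\item[(iii)] for every $p>0$, the $p$-th moment exponent is at least $-\Lambda(p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{DET} and \eqref{EJ}. For (ii), take $q=p/2$. By \eqref{EJ}, each random variable in Lemma~\ref{LEM:MOM} is at most $Cd_B(\rho_t)^p$. The bound with rate $2\Gamma(1-\beta(p)^2)$ comes from (b) if $\beta(p)=\frac13$, and from (a) otherwise. The other term in \eqref{LAMBDA} comes from (c).

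It remains to prove (iii) for $p>\frac43$. Suppose that $\E\,d_B(\rho_t)^p\le Ce^{-\lambda t}$ with $\lambda>\frac{16}{9}\Gamma$. Choose $\vartheta>1$ such that $\frac{16}{9}\Gamma\vartheta<\lambda$. If $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $\rho$, then $\lambda_1\ge1/N$ and $e_3\le C\lambda_1\lambda_2^2\le Ce_2^2$. So Lemma~\ref{LEM:MOM}(b) gives $\chi(\frac23)\le\frac{16}{9}\Gamma$.

Now suppose that $\chi(q)\le\frac{16}{9}\Gamma$ for some $q\in[\frac23,1)$, and let $q'=\min\{\vartheta q,1\}$. Jensen's inequality gives $\chi(q')\le\vartheta\cdot\frac{16}{9}\Gamma<\lambda$. By Lemma~\ref{LEM:BOOT},
\[
\chi(q')\le8q'(1-q')\Gamma\le\tfrac{16}{9}\Gamma.
\]
After finitely many such steps we reach $q'=1$ and obtain $\chi(1)\le0$. However, $e_2\le Cd_B^2$, and $\E\,d_B(\rho_t)^2$ decays exponentially. This last fact follows from Jensen's inequality if $p\ge2$, and from $d_B\le\sqrt2$ if $p<2$. We have reached a contradiction.
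\end{proof}

\subsection{Controls vanishing at the target}
The next statement covers every Lipschitz feedback with $u(\br)=0$, and in particular the explicit two-channel feedback of~\cite{LAM}. With a single control Hamiltonian that does not commute with $\br$, the condition $u(\br)=0$ is necessary for $\br$ to be an equilibrium.

\begin{proposition}\label{PROP:NEC}
Let $n=2$ and $\rho_0>0$, and let $u$ be admissible with $|u(t)|\le Cd_B(\rho_t)$. Then the sample Lyapunov exponent is almost surely at least $-2\Gamma$.
\end{proposition}
\begin{proof}
Let $B$ be the compression of $\rho$ to $\mathrm{span}\{\xi_0,\xi_3\}$, and let $D=\det B$. The computation in Lemma~\ref{LEM:EXT} used neither the normalization of $\rho$ nor the value of $\ell$. Apart from the control term, it therefore applies to $B$, with $j=2$, $\mu_1=2$, $\mu_2=0$ and $\nu_k=\mu_k^2$. The resulting lower bound on the drift of $\log D$ tends to $-8\gamma_2$ as $\rho\to\br$, and the diffusion coefficients are bounded.

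We also have $D=\omega^*(\wedge^2\rho)\omega$ with $\omega=\xi_0\wedge\xi_3$. By the Cauchy--Schwarz inequality, the control contributes at most $C|u|\sqrt{e_2D}\le C\Delta\sqrt D$ to the drift of $D$, in absolute value. Moreover $D\ge x_0\lambda_{\min}(\rho)\ge x_0\det\rho/\Delta^2$. So the control contributes at most $C\Delta^2/\sqrt{x_0\det\rho}$ to the drift of $\log D$, in absolute value.

On the event that the sample exponent is below $-2\Gamma$, this last quantity tends to zero by \eqref{DET}. Hence $\liminf\frac1t\log D\ge-8\gamma_2\ge-4\Gamma$ almost surely on that event. Since $D\le x_3\le d_B^2$, the event has probability zero.
\end{proof}

\section{Optimal stabilization by sampled feedback}\label{SEC:SORT}
\subsection{The feedback law}
For a permutation $g$ of $\{0,\dots,N-1\}$, write $x^g=(x_{g(a)})_a$. A \emph{pulse for $g$} is a smooth function $v:\mathbb R\to\mathbb R^m$, supported in $(0,1)$, with the following two properties.
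\begin{itemize}
\item The solution of $\dot U=-i\sum_jv_j(t)H_jU$, $U(0)=\mathds 1$, satisfies $U(1)\xi_{g(a)}\in\mathbb C\xi_a$ for all $a$.
\item If $g(0)=0$, then $\sum_jv_j(t)H_j$ commutes with $\br$ for all $t$.
\end{itemize}
In this section we make the following assumption.
\begin{quote}
\textbf{(H)} Every permutation $g$ admits a pulse $v^g$.
\end{quote}
Proposition~\ref{PROP:HAM} below shows that three control Hamiltonians are enough.

Fix a waiting time $h>0$ and widths $\delta_l\in(0,1]$. Set $t_0=0$ and $t_{l+1}=t_l+\delta_l+h$. At time $t_l$, let $g_l$ be the permutation such that $x(\rho_{t_l})^{g_l}$ is nonincreasing, with ties broken in favor of the smaller index. The \emph{sorting feedback} is
\begin{equation}\label{FB}
u(t)=\frac1{\delta_l}\,v^{g_l}\Big(\frac{t-t_l}{\delta_l}\Big),\qquad t_l\le t<t_{l+1}.
\end{equation}
This control is smooth in time and vanishes on $[t_l+\delta_l,t_{l+1}]$. Note that either $g_l(0)=0$ or $\Delta(\rho_{t_l})\ge\frac12$.

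\subsection{A Lyapunov function}
Fix $q\in(0,\frac23]$. For a probability vector $w$, let $V_w(x)=\prod_a(x_a^\downarrow)^{w_a}$. We use the finite family $\mathcal W$ of weights that correspond to the functions
\begin{align*}
A_j(x)&=(x_0^\downarrow)^{1-q}(x_1^\downarrow\cdots x_j^\downarrow)^{q/j},&&1\le j\le N-1,\\
B_j(x)&=(x_0^\downarrow\cdots x_j^\downarrow)^{1/(j+1)},&&1\le j\le N-1,\quad \tfrac{j}{j+1}>q.
\end{align*}
We also set $V_*(x)=(x_0^\downarrow)^{1-q}(\max_{a\ge1}x_a)^q$. Every $w\in\mathcal W$ has $w_0\le1-q$, so $V_w\le A_1\le V_*$. Moreover $V_*(x)=A_1(x)$ if $x$ is nonincreasing. On population vectors,
\begin{equation}\label{EQUIV}
\Delta^q/N\le V_*\le\Delta^q.
\end{equation}

\begin{lemma}\label{LEM:R}
For every $w\in\mathcal W$, we have $R(w)\ge\Lambda(2q)$.
\end{lemma}
\begin{proof}
Write $\beta=\max\{\frac13,1-\frac{Nq}{N-1}\}$. By \eqref{LABEL}, the sum $s^0+\dots+s^j$ is $0$ for odd $j$ and $s^j$ for even $j$. We use this to compute the numbers $b_k$ in \eqref{RATE}.

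For $B_j$ we get $|b_k|\le\frac13$. For $A_j$ with $j$ odd we get $b_k=1-q-q/j$, which lies in $[-\frac13,1-\frac{Nq}{N-1}]$. In both cases $R(w)\ge2\Gamma(1-\beta^2)$.

For $A_j$ with $j$ even, $b_k=1-q$ if $s_k^j=1$, and $b_k=1-q-2q/j$ if $s_k^j=-1$. If $n=2$, then $j=2$, and $R(w)$ is the second term of the minimum in \eqref{LAMBDA}. Let now $n\ge3$, and put $\omega=\Gamma^{-1}\sum_{k:s_k^j=-1}\gamma_k$. By \eqref{LABEL}, $\omega\ge\frac12$, and $\omega\ge\frac23$ if $j=N-2$. We must show that
\[
\big[(1-\omega)(1-q)^2+\omega(1-q-2q/j)^2\big]^{1/2}\le\beta.
\]
The left-hand side is convex in $q$. The right-hand side is affine on $[0,q_*]$ and on $[q_*,\frac23]$, where $q_*=\frac23(1-\frac1N)$. The inequality is clear at $q=0$ and at $q=\frac23$. At $q=q_*$ it reads
\[
(1-\omega)\Big(1+\frac2N\Big)^2+\omega z^2\le1,\qquad z=1+\frac2N-\frac{4(N-1)}{Nj}.
\]
If $2\le j\le N-4$, then $-1+\frac4N\le z\le1-\frac2N-\frac{12}{N(N-4)}$. As $N\ge8$, this gives $|z|\le1-\frac2N-\frac{12}{N^2}$, and then $z^2\le1-\frac4N-\frac4{N^2}$. This suffices because $\omega\ge\frac12$. If $j=N-2$, then $z=1-\frac2{N-2}$, and the left-hand side is at most $\frac13(1+\frac2N)^2+\frac23(1-\frac2N)^2\le1$.
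\end{proof}

A single $V_w$ need not decay at the rate $R(w)$, because the order of the populations can change between two samples. We choose the coefficients of a linear combination so that each $V_w$ is negligible wherever such a change can increase it.

\begin{lemma}\label{LEM:LYAP}
For each $\varepsilon>0$, there are $\kappa>1$ and $c_w\ge1$ such that $V=\kappa^{-1}V_*+\sum_{w\in\mathcal W}c_wV_w$ satisfies
\[
\widehat V(x)\le\big(e^{-h\Lambda(2q)}+\varepsilon\big)V(x)\qquad\text{for all nonincreasing }x\in\mathbb R_+^N.
\]
\end{lemma}
\begin{proof}
Let $\theta>0$ be the smallest of $q/N$ and of the numbers $\frac{j}{j+1}-q$ attached to the $B_j$. List the family as $A_1,\dots,A_{N-1}$, followed by the $B_j$ in increasing order of $j$. Given $\kappa>1$, assign the coefficient $1$ to $A_1$. Assign to each later function the coefficient $\kappa(\kappa c)^{1/\theta}$, where $c$ is the preceding coefficient.

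Fix a nonincreasing $x$. Call $a\le N-2$ a \emph{descent} of $w$ if $w_a>w_{a+1}$, and call it \emph{narrow} if $x_a<\kappa x_{a+1}$. We claim that
\begin{equation}\label{NARROW}
c_wV_w(x)\le V(x)/\kappa\qquad\text{if $w$ has a narrow descent.}
\end{equation}
To prove this, we find $\tau\in[0,1]$ and a later member $w'$ of the list such that $V_w\le\tau^\theta A_1$ and $V_{w'}\ge(\tau/\kappa)A_1$ at $x$. There are three cases.
\begin{enumerate}
\item $V_w=A_j$ and the descent is $j$. Take $\tau=x_j/x_1$. Then $A_j\le\tau^{q/j}A_1$, and $A_{j+1}\ge x_0^{1-q}x_{j+1}^q\ge(\tau/\kappa)A_1$.
\item $V_w=A_j$ and the descent is $0$. Then $1-q>q/j$, so $B_j$ belongs to the family. Take again $\tau=x_j/x_1$. We have $A_j\le\tau^{q/j}A_1$ and $B_j\ge x_j\ge\tau x_0/\kappa\ge(\tau/\kappa)A_1$.
\item $V_w=B_j$ and the descent is $j$. Take $\tau=x_j/x_0$. Then $B_j\le x_0(x_1/x_0)^{j/(j+1)-\theta}\tau^\theta\le\tau^\theta A_1$, and $B_{j+1}\ge x_{j+1}\ge(\tau/\kappa)A_1$.
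\end{enumerate}
In each case
\[
V\ge\max\{1,c_{w'}\tau/\kappa\}A_1\ge(c_{w'}\tau/\kappa)^\theta A_1\ge\kappa c_wV_w,
\]
which proves \eqref{NARROW}.

Every term of $V$ is nondecreasing in each variable and homogeneous of degree one. So replacing $x$ by $xZ$ multiplies it by at most $\bar Z$. Each term with a narrow descent therefore contributes at most $NV(x)/\kappa$ to $\widehat V(x)$. The same holds for $\kappa^{-1}V_*$, since $V_*(x)=A_1(x)\le V(x)$.

Suppose now that $w$ has no narrow descent, and let $E=\{\bar Z\le\kappa\min_aZ_a\}$. The descents cut $\{0,\dots,N-1\}$ into blocks on which $w$ is nondecreasing. On $E$, every entry of $xZ$ in one block is at least as large as every entry in the later blocks. Thus $xZ$ can be sorted block by block. The rearrangement inequality in each block gives $V_w(xZ)\le V_w(x)\prod_aZ_a^{w_a}$ on $E$. By \eqref{RATE} and Lemma~\ref{LEM:R}, summing all contributions yields
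\[
\widehat V(x)\le\Big(e^{-h\Lambda(2q)}+\E_0[\bar Z\mathbf 1_{E^c}]+\frac{N(|\mathcal W|+1)}{\kappa}\Big)V(x).
\]
The last two terms in the bracket tend to zero as $\kappa\to\infty$.
\end{proof}

\subsection{Exponential stabilization}
The measurements continue during a pulse, so the permutation is not exact. The next lemma shows that the error is small relative to the current infidelity.

\begin{lemma}\label{LEM:PULSE}
Let $v$ be a pulse for $g$, let $\delta\in(0,1]$, and apply $u(t)=\delta^{-1}v(t/\delta)$ on $[0,\delta+h]$. Put $\Delta_0=\Delta(\rho_0)$ and $y=x(\rho_0)^g$. Assume either that $g(0)=0$, or that $\Delta_0\ge\frac12$ and $y$ is nonincreasing. Let $V$ be a positive linear combination of $V_*$, the $V_w$ with $w\in\mathcal W$, and the functions $x_0^{1-q}x_a^q$ with $a\ge1$. Then
\begin{align}
\E\,V(x(\rho_{\delta+h}))&\le\widehat V(y)+C\delta^{q/(2N)}\Delta_0^q,\label{PULSE}\\
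\E\sup_{t\le\delta+h}\Delta(\rho_t)^q&\le3\Delta_0^q,\label{MAX}
\end{align}
where $C$ depends neither on $\rho_0$ nor on $\delta$.
\end{lemma}
\begin{proof}
If $\Delta_0=0$, the state stays at $\br$, so we assume $\Delta_0>0$. We first show that
\begin{equation}\label{ZETA}
\E\,\zeta\le C\sqrt\delta,\qquad\text{where }\zeta:=\Delta_0^{-1}\max_a|x_a(\rho_\delta)-y_a|.
\end{equation}
The process $\sigma_t=U(t/\delta)^*\rho_tU(t/\delta)$ solves \eqref{SME} without the control term, with $H_0$ and the $S_k$ conjugated by $U(t/\delta)$. Its coefficients are bounded uniformly in $\delta$, and $x_a(\rho_\delta)=x_{g(a)}(\sigma_\delta)$. Thus $\E\|\sigma_\delta-\rho_0\|\le C\sqrt\delta$, which proves \eqref{ZETA} when $\Delta_0\ge\frac12$.

If $g(0)=0$, all the conjugated operators commute with $Q=\mathds 1-\br$. The drift and diffusion coefficients of $Q\sigma_tQ$ are then bounded by $C\,\Tr(Q\sigma_tQ)=C\Delta(\rho_t)$. Taking the trace shows that $\Delta(\rho_t)$ is a martingale, and Gr\"onwall's inequality gives $\E\Delta(\rho_t)^2\le e^{Ct}\Delta_0^2$. Hence $\E\|Q(\sigma_\delta-\rho_0)Q\|\le C\sqrt\delta\,\Delta_0$. Since the populations sum to one, \eqref{ZETA} follows.

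Each term of $V$ is a multiple of a product $\prod_af_a(x)^{w_a}$. Here each $f_a$ is $1$-Lipschitz for the maximum norm, $w$ is a probability vector with $w_0\le1-q$, and the nonzero weights are at least $q/N$. Under either hypothesis, $y_a\le\Delta_0$ for $a\ge1$. So $f_0(yZ)\le\bar Z$, and $f_a(yZ)\le\Delta_0\bar Z$ for $a\ge1$. Writing $x'=x(\rho_\delta)$, we have, whenever $w_a>0$,
\[
f_a(x'Z)^{w_a}\le f_a(yZ)^{w_a}+(\zeta\Delta_0\bar Z)^{w_a}.
\]
Expanding the product and applying $\E_0$, we obtain $\widehat V(x')\le\widehat V(y)+C(\zeta^{q/N}+\zeta)\Delta_0^q$. Now \eqref{PULSE} follows from \eqref{FREE}, \eqref{ZETA} and Jensen's inequality.

The bound \eqref{MAX} is trivial when $\Delta_0\ge\frac12$. When $g(0)=0$, the process $\Delta(\rho_t)$ is a nonnegative martingale on $[0,\delta+h]$. Integrating $\mathbb P(\sup_t\Delta(\rho_t)\ge r)\le\Delta_0/r$ gives the bound $\Delta_0^q/(1-q)\le3\Delta_0^q$.
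\end{proof}

\begin{theorem}[Optimal stabilization]\label{THM:SORT}
Assume \textbf{(H)}, fix any $h>0$, and consider system~\eqref{SME} with the feedback~\eqref{FB}.
\begin{enumerate}
\item[(i)] Suppose that $\delta_l\to0$. For all $p,\varepsilon>0$ there is $C$ such that
\begin{equation}\label{MAIN}
\E\,d_B(\rho_t)^p\le C\,d_B(\rho_0)^{\hat p}\,e^{-(\Lambda(p)-\varepsilon)t}\qquad\text{for all }\rho_0\in\mathcal S,\ t\ge0.
\end{equation}
The target is locally stable in probability and exponentially stable in mean. The sample Lyapunov exponent is almost surely at most $-\Lambda_*$. If $\rho_0>0$, the sample exponent equals $-\Lambda_*$ almost surely, and the $p$-th moment exponent equals $-\Lambda(p)$ for every $p>0$. No admissible control gives smaller values.
\item[(ii)] Given $p,\varepsilon>0$, every sufficiently small constant width $\delta_l=\delta$ gives a bounded control for which \eqref{MAIN} holds and the sample exponent is almost surely at most $-\Lambda_*+\varepsilon$.
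\end{enumerate}
\end{theorem}
\begin{proof}
Since $d_B\le\sqrt2$ and $\Lambda(p)=\Lambda(\hat p)$, we may assume $p\le\frac43$. Put $q=p/2$. Take $V$ from Lemma~\ref{LEM:LYAP} with a parameter $\varepsilon'>0$, and write $V_l=V(x(\rho_{t_l}))$. By \eqref{EQUIV}, we have $c\Delta^q\le V\le C\Delta^q$ on population vectors. Also $V(x^\downarrow)\le V(x)$. Applying Lemma~\ref{LEM:PULSE} conditionally on $\mathcal F_{t_l}$, and then Lemma~\ref{LEM:LYAP}, we get
\[
\E[V_{l+1}\,|\,\mathcal F_{t_l}]\le\big(e^{-h\Lambda(p)}+\varepsilon'+C\delta_l^{q/(2N)}\big)V_l.
\]
Choose $\varepsilon'$ small, and then $\delta_*>0$ small, so that this factor is at most $e^{-(\Lambda(p)-\varepsilon)(h+\delta_l)}$ whenever $\delta_l\le\delta_*$. In case (i), only finitely many $l$ have $\delta_l>\delta_*$. In case (ii), we take $\delta\le\delta_*$. Iterating and using \eqref{MAX}, we obtain in both cases
\begin{equation}\label{SUP}
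\E\sup_{t_l\le t\le t_{l+1}}d_B(\rho_t)^p\le C\,d_B(\rho_0)^p\,e^{-(\Lambda(p)-\varepsilon)t_l}.
\end{equation}
This proves \eqref{MAIN}. For $\varepsilon<\Lambda(p)$, summing \eqref{SUP} over $l$ and using Markov's inequality gives local stability in probability.

By Markov's inequality and the Borel--Cantelli lemma, \eqref{SUP} also implies that the sample exponent is almost surely at most $-(\Lambda(p)-\varepsilon)/p$. In case (i), we let $\varepsilon\to0$ and then $p\to0$. In case (ii), we apply \eqref{SUP} to a second pair $(p',\varepsilon'')$ with $(\Lambda(p')-\varepsilon'')/p'\ge\Lambda_*-\varepsilon$, and we decrease $\delta$ if necessary. The equalities for $\rho_0>0$, and their optimality, follow from Theorem~\ref{THM:LOWER}.
\end{proof}

We now give explicit control Hamiltonians. In the two-qubit model, let $\epsilon_\alpha=\pm1$ be the eigenvalue of $\sigma_\alpha\otimes\sigma_\alpha$ on the target Bell vector, for $\alpha\in\{x,y,z\}$. Set
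\[
J_\alpha=\sigma_\alpha\otimes\mathds 1-\epsilon_\alpha\,\mathds 1\otimes\sigma_\alpha,\qquad K=\sigma_z\otimes\sigma_y-3(\mathds 1\otimes\sigma_y).
\]
The matrix $K$ is the control Hamiltonian of~\cite{LAM}.

\begin{proposition}\label{PROP:HAM}
For any target Bell state, \textbf{(H)} holds with the three Hamiltonians $K,J_x,J_z$. It also holds with the three local Hamiltonians $\sigma_z\otimes\mathds 1,J_x,J_z$. For every $n$, there are three Hamiltonians, not necessarily local, that satisfy \textbf{(H)}.
\end{proposition}
\begin{proof}
For any $2\times2$ matrix $A$, we have
\begin{equation}\label{ROT}
J_\alpha(A\otimes\mathds 1)\xi_0=([\sigma_\alpha,A]\otimes\mathds 1)\xi_0.
\end{equation}
In particular $J_\alpha\xi_0=0$. Up to phases, the other Bell vectors are the $(\sigma_{\alpha'}\otimes\mathds 1)\xi_0$, and $e^{-i\pi J_\alpha/4}$ exchanges the two with $\alpha'\ne\alpha$. Concatenating pulses of $J_x$ and $J_z$ therefore gives all permutations that fix $0$. Next, $e^{-i\pi K/2}=-\sigma_z\otimes\mathds 1$ permutes the Bell states and moves the target, and so does $e^{-i\pi(\sigma_z\otimes\mathds 1)/2}$. The stabilizer of a point is a maximal subgroup of the symmetric group, so all permutations are obtained.

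For general $n$, take two generators of the symmetric group of $\{1,\dots,N-1\}$. Write their permutation matrices as $e^{-iH}$, with $H$ Hermitian and $H\xi_0=0$. The third Hamiltonian is $\xi_0\xi_1^*+\xi_1\xi_0^*$.
\end{proof}

\section{Optimal sample exponent by continuous feedback}\label{SEC:CONT}
If only the sample exponent matters, sorting can be replaced by an open-loop cyclic permutation. We take $m=2$ and make the following assumption.
\begin{quote}
\textbf{(H$'$)} The graph with edges $\{a,b\}$ such that $\xi_a^*H_1\xi_b\ne0$ is connected. There is a pulse $(0,v)$, using only $H_2$, for a permutation $g$ that fixes $0$ and is a single cycle on $\{1,\dots,N-1\}$.
\end{quote}
Put $c_0=1/(2N)$. Let $f$ be a smooth function that equals a constant $f_0\ne0$ on $[0,c_0]$ and vanishes on $[\frac12,1]$. With $t_l$ as before, define
\begin{equation}\label{FB2}
u_1=f(x_0(\rho_t)),\qquad u_2(t)=\sum_{l\ge0}\frac1{\delta_l}\,v\Big(\frac{t-t_l}{\delta_l}\Big).
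\end{equation}
This feedback is a smooth function of $(t,\rho)$.

\begin{lemma}\label{LEM:ENTER}
Assume \textbf{(H$'$)}. There is $h_0$ with the following property. For any $h\ge h_0$, any widths $\delta_l\in(0,1]$ and any $\rho_0\in\mathcal S$, the feedback~\eqref{FB2} gives almost surely $x_0(\rho_t)>\frac12$ for all large $t$. Moreover, the target is locally stable in probability.
\end{lemma}
\begin{proof}
We follow the recurrence scheme of~\cite{MvH}. Write $X_t=x_0(\rho_t)$. Since $H_2$ commutes with $\br$, the drift of $X$ is bounded, and it vanishes when $X\ge\frac12$. As $\sum_k(1-\ell_k)\ge2(1-X)$, the rate of quadratic variation of $X$ satisfies
\[
4X^2\sum_k\gamma_k(1-\ell_k)^2\ge cX^2(1-X)^2.
\]

Consider first the constant control $(f_0,0)$. The mean state $\sigma_t$ solves a linear equation, along which $\frac{d}{dt}\Tr\sigma_t^2=-\sum_kM_k\Tr([S_k,\sigma_t]^*[S_k,\sigma_t])$. A solution on which this derivative vanishes stays diagonal in the basis $(\xi_a)$. Its time derivative $-if_0[H_1,\sigma_t]$ is then diagonal and has zero diagonal entries, so it vanishes. By connectedness, $\sigma_t=\mathds 1/N$. LaSalle's principle and linearity show that $\sigma_t\to\mathds 1/N$ uniformly in the initial state. Choose $h_0$ such that $x_0(\sigma_{h_0})\ge\frac32c_0$ for all initial states. Under the constant control we then have $\mathbb P(X_{h_0}>c_0)\ge c_0/2$.

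Between two pulses, the closed loop agrees with this system until $X$ exceeds $c_0$. So in each waiting interval, $X$ visits $[c_0,1]$ with conditional probability at least $c_0/2$. Almost surely, such visits occur at arbitrarily large times.

For $k_0$ large, the drift of $e^{k_0X}$ is at least $1$ while $X\in[c_0/2,\frac34]$. Hence $X$ leaves this interval in finite time. By optional stopping, starting from $X\ge c_0$, it reaches $[\frac34,1]$ before $c_0/2$ with conditional probability at least some $c_1>0$. Afterwards $1-X$ is a nonnegative martingale until $X=\frac12$. So $X$ stays above $\frac12$ forever with conditional probability at least $\frac12$. Repeating these trials proves the first assertion. The maximal inequality for the same martingale gives $\mathbb P(\sup_t\Delta(\rho_t)\ge r)\le\Delta(\rho_0)/r$ for $r\le\frac12$, which proves the second.
\end{proof}

\begin{theorem}\label{THM:CONT}
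Assume \textbf{(H$'$)} and $h\ge h_0$, and consider system~\eqref{SME} with the feedback~\eqref{FB2} and any $\rho_0\in\mathcal S$.
\begin{enumerate}
\item[(i)] If $\delta_l\to0$, the sample Lyapunov exponent is almost surely at most $-\Lambda_*$, with equality if $\rho_0>0$.
\item[(ii)] Given $\varepsilon>0$, every sufficiently small constant width gives a smooth, bounded, time-periodic feedback whose sample exponent is almost surely at most $-\Lambda_*+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $q\in(0,\frac12]$. By \eqref{RATE}, $\E_0Z_0^{1-q}Z_a^q=e^{-hR_a}$ with $R_a=8q(1-q)\sum_{k:s_k^a=-1}\gamma_k$. The average of $R_1,\dots,R_{N-1}$ is $\bar R=2q(1-q)\Lambda_*$. Since $g$ is a cycle on these indices, there are numbers $\omega_a>0$ with $\omega_ae^{-hR_a}=e^{-h\bar R}\omega_{g(a)}$. The function $V(x)=\sum_{a\ge1}\omega_ax_0^{1-q}x_a^q$ then satisfies $\widehat V(x^g)=e^{-h\bar R}V(x)$. Also $\Delta^q\le CV$ when $x_0\ge\frac12$.

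Fix an integer $L$. Let $\rho'_t$ be the solution that starts from $\rho_{t_L}$ at time $t_L$ and has controls $(0,u_2)$. Put $V_l=V(x(\rho'_{t_l}))$ and $E_l=\{x_0(\rho'_{t_j})\ge\frac12\text{ for }L\le j\le l\}$. Lemma~\ref{LEM:PULSE} gives
\[
\E[V_{l+1}\mathbf 1_{E_{l+1}}]\le\big(e^{-h\bar R}+C\delta_l^{q/(2N)}\big)\E[V_l\mathbf 1_{E_l}],\qquad
\E\Big[\mathbf 1_{E_l}\sup_{[t_l,t_{l+1}]}\Delta(\rho_t')^q\Big]\le C\,\E[V_l\mathbf 1_{E_l}].
\]
Let $\varepsilon'>0$, and suppose that $\delta_l$ is eventually below a threshold depending on $q$ and $\varepsilon'$ but not on $L$. The Borel--Cantelli lemma then shows that, almost surely on $\bigcap_lE_l$, the sample exponent of $\rho'$ is at most $-\bar R/(2q)+\varepsilon'=-(1-q)\Lambda_*+\varepsilon'$.

On the event that $x_0(\rho_t)>\frac12$ for all $t\ge t_L$, we have $\rho_t=\rho'_t$ for $t\ge t_L$ by pathwise uniqueness, and all the $E_l$ occur. By Lemma~\ref{LEM:ENTER}, the union of these events over $L$ has probability one. Taking $q$ and $\varepsilon'$ small proves (ii), and letting them tend to zero proves the bound in (i). The equality follows from Theorem~\ref{THM:LOWER}.
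\end{proof}

\begin{proposition}
For any target Bell state, \textbf{(H$'$)} holds with $H_1=K$ and $H_2=J_x+J_y+J_z$. Hence, for $h\ge h_0$ and $\delta_l\to0$, the feedback~\eqref{FB2} has sample Lyapunov exponent at most $-\frac83(\eta_1M_1+\eta_2M_2)$ almost surely.
\end{proposition}
\begin{proof}
The matrix $\sigma_z\otimes\sigma_y$ changes the eigenvalue of $\sigma_z\otimes\sigma_z$ and keeps that of $\sigma_x\otimes\sigma_x$, while $\mathds 1\otimes\sigma_y$ changes both. So the graph of $K$ is connected. By \eqref{ROT}, $H_2\xi_0=0$. Moreover, $e^{-i\pi H_2/(3\sqrt3)}$ acts on the vectors $(\sigma_\alpha\otimes\mathds 1)\xi_0$ as a rotation of angle $2\pi/3$ about $(1,1,1)$, so it permutes them cyclically. Any smooth $v$ supported in $(0,1)$ with $\int v=\pi/(3\sqrt3)$ is therefore a suitable pulse.
\end{proof}

\section{Conclusion and future works}
For positive definite initial states, we have found the optimal sample exponent and the optimal moment exponents for stabilizing a joint eigenstate of $n$ monitored parities. For every $n\ge2$, the best rate of the mean infidelity is $\frac{16}{9}\sum_k\eta_kM_k$. Pulses that sort the populations attain all these exponents, and a smooth time-varying feedback attains the sample exponent.

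We have not determined the optimal exponents under a prescribed bound on the control amplitude. It also remains open whether a continuous time-invariant feedback can attain the moment exponents, and whether local Hamiltonians suffice for $n\ge3$.

\end{document}
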